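# Tokens-per-Parameter Spread Sets the Minimax Rate of Scaling Law Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are often fitted to runs on a few rays $D=kN$ and then used at other tokens-per-parameter (TPP) ratios. Kricheli et al. (2026) showed that one ray predicts worse than a two-dimensional design, for linearized fits and in the limit where the gap $\varepsilon$ between the two exponents vanishes. We remove both approximations and determine the minimax holdout error for their four laws, at every noise level, gap and TPP spread. Upper and lower bounds match up to constant factors, including one inside an exponential. Least squares attains the rate, and no predictor or sequential design with the same spread improves on it. With effective noise $\eta$ and log-ratio spread $\delta$, the rate has a local term $\eta/(\delta+\varepsilon^3)$ and a global term caused by exchanging the model and data contributions. Because of the global term, the off-ray error of a one-ray Chinchilla fit does not vanish with the noise, whatever the gap. For Kaplan's law it starts to fall only when $\eta$ drops below order $\varepsilon^5$. We also prove the $\varepsilon^{-6}$ growth of the Gauss-Newton condition number and predictive variance, which had been observed numerically.

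## 1 Introduction

A scaling law predicts the loss of a language model from its parameter count $N$ and token count $D$ (Kaplan et al., 2020; Hoffmann et al., 2022). The runs used to fit it often share one ratio $D/N$, or a few. How well such a fit predicts at other ratios is therefore a basic question of experimental design.

Theorem 1 of Kricheli et al. (2026) is the closest answer we know. It linearizes the fit in the noise level $\sigma$ and then lets $\varepsilon\to0$. In that limit one ray has larger expected holdout error than a two-dimensional design (Regime A), with a proved lower bound of order $\sigma/\varepsilon$. A fixed fan of several rays loses an unspecified constant factor (Regime B). The theorem gives no matching upper bound for one ray and does not describe the passage between the regimes. Its authors compute a variance of order $\varepsilon^{-6}$ and leave that rate unproved.

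Linearization also hides a second source of error. The Chinchilla fit of Hoffmann et al. and the law obtained by exchanging its two terms along $D=20N$ are, after rounding,

$$1.69+406.4N^{-0.34}+410.7D^{-0.28}\quad\text{and}\quad 1.69+177.5N^{-0.28}+1125D^{-0.34}.$$

They coincide on that ray. At $N=10^8$, $D=200N$ they differ by about $0.065$, and their compute-optimal model sizes grow with exponents $0.45$ and $0.55$. The Jacobian at one of them carries no information about the other.

**Key contributions.**

1. The minimax holdout error for all four laws, with no limit taken in noise, gap or spread (Theorem 1).
2. A two-sided description of how far apart any two parameter vectors are on the training runs (Propositions 1 and 2).
3. The order of every Gauss-Newton eigenvalue and of the predictive variance (Corollary 1). This raises the proved one-ray rate from $\Omega(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-6})$.

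**Paper road-map.** Section 2 reviews earlier work. Section 3 states the results and Section 4 draws conclusions for design. All proofs are in Appendix A.

## 2 Related work

Kricheli et al. (2026) treat the Chinchilla, unsaturated repeated-data (Muennighoff et al., 2023), Kaplan and Droppo-Elibol (2021) laws as sloppy models in the sense of Transtrum et al. (2010). We keep their laws, collinear designs and Gaussian noise. Mlodozeniec and Frei (2026) show that near-optimal fits can extrapolate very differently, and give certified algorithms that enclose those fits. Li et al. (2026) select runs sequentially, using a split of predictive uncertainty into within-basin and between-basin parts. Our local and global terms are of these two kinds.

On one ray the Chinchilla law is a constant plus two exponentials in $\log N$. For two spikes at distance $\varepsilon$, observed through Fourier data with small bounded noise, amplitude errors are known to be amplified by $\varepsilon^{-3}$ (Batenkov et al., 2021; see Batenkov and Diab, 2022, for confluent Vandermonde matrices). Describing colliding components by their moments is standard for mixtures (Hardt and Price, 2015; Heinrich and Kahn, 2018; Wu and Yang, 2020), and the exchange above is an instance of label switching (Stephens, 2000). We borrow the moment viewpoint, and the exponent $3$ is the one these works suggest.

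**Relative to super-resolution and mixture analyses.** Those rates concern unlabelled components. Off-ray prediction depends on which component is the data term. We add the exact rate at which TPP spread supplies that label and improves the amplitudes. We also treat two laws that are not exponential sums, and the threshold $\varepsilon^5$ arises for one of them.

## 3 Formal analysis

Informally, one ray measures the mean, variance and third moment of the two exponents, weighted by their terms. The split between the terms first enters the third moment, at order $\varepsilon^3$. A spread $\delta$ of ratios measures every parameter directly, at order $\delta$.

**Definition 1 (Laws and parameter box).** Fix a reference size $N_0$ and ratio $k_0$. Put $t=\log(N/N_0)$ and $s=\log(D/(k_0N))$. Each of the four laws has the form

$$L_\theta(t,s)=u_\theta(t,s)^\rho,\qquad u_\theta(t,s)=E+ae^{-\alpha t}+be^{-\beta(t+s)},\tag{1}$$

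with the restrictions of Table 1. The vector $\theta$ of free parameters ranges over a box $\Theta$, a product of nondegenerate compact intervals in $(0,\infty)$. The coefficients $a,b$ share an interval $[a_-,a_+]$, and the free exponents among $\alpha,\beta$ share $[\gamma_-,\gamma_+]$. For Kaplan we require $\gamma_-<1<\gamma_+$, and for Droppo-Elibol $\gamma_+<2\gamma_-$. Set

$$\Theta_\varepsilon=\{\theta\in\Theta:|\alpha-\beta|\ge\varepsilon\},\qquad \Theta_\varepsilon^+=\{\theta\in\Theta:\alpha-\beta\ge\varepsilon\}.$$

*Table 1. The laws. In each row $|\alpha-\beta|$ is the exponent gap of Kricheli et al.*

| Law | Fixed | Native notation | $n_*$ | $\chi$ |
|---|---|---|---|---|
| Chinchilla, unsaturated repeated-data | $\rho=1$ | $A=aN_0^\alpha$, $B=b(k_0N_0)^\beta$ | 5 | 0 |
| Kaplan | $E=0$, $\beta=1$ | $\alpha=\alpha_N/\alpha_D$, $\rho=\alpha_D$ | 5 | 1 |
| Droppo-Elibol | none | $\alpha=\gamma_N$, $\beta=\gamma_D$, $E=L_\infty^{1/\rho}$ | 9 | 0 |

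Below, "Chinchilla" refers to the whole first row.

**Definition 2 (Designs and holdout).** All points lie in a fixed rectangle $|t|\le T$, $|s|\le S$. A *collinear design* runs $n\ge n_*$ distinct sizes $t_1,\dots,t_n$ on each of $K\ge1$ rays $s_1,\dots,s_K$, where rays may repeat. We take $k_0$ to be the geometric mean of the ratios, so $\sum_\ell s_\ell=0$. Each of the $m=nK$ runs returns $L_\theta$ plus independent $\mathcal N(0,\sigma^2)$ noise. For a finite holdout $\mathcal H$, let $\|\cdot\|_{\mathcal H}$ be the root mean square over $\mathcal H$. The *effective noise*, *TPP spread* and *holdout offset* are

$$\eta=\frac{\sigma}{\sqrt m},\qquad \delta=\Big(\frac1K\sum_\ell s_\ell^2\Big)^{1/2},\qquad h=\|s\|_{\mathcal H}.$$

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the law, $\Theta$, $T$, $S$ and the training sizes. In particular they do not depend on $\sigma$, $\varepsilon$, $K$, the ratios or $\mathcal H$. A fraction with denominator $0$ is $+\infty$, and $x\wedge y=\min\{x,y\}$.

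For $\theta,\tilde\theta\in\Theta$, write $\Delta f=f(\theta)-f(\tilde\theta)$. Let $d=d(\theta,\tilde\theta)$ be the root mean square of $\Delta L$ over the training runs, and let $d_s=\max_{|t|\le T}|\Delta L(t,s)|$.

### 3.1 Multi-ray designs

**Proposition 1 (What spread adds).** For every collinear design and all $\theta,\tilde\theta\in\Theta$,

$$d\asymp d_0+\delta\|\Delta\theta\|.\tag{2}$$

*Proof.* Appendix A.2.

### 3.2 One ray ($K=1$)

**Definition 3 (Moment coordinates).** Put $p=a/(a+b)$, $q=1-p$, $x=\alpha-\beta$, and

$$\mu_0=\rho\log(a+b),\quad \mu_1=\rho(p\alpha+q\beta),\quad y=x\sqrt{\rho pq},\quad \lambda=\frac{q-p}{\sqrt{\rho pq}}.$$

Thus $y$ has the sign of $x$, and $|y|\asymp|x|$. The coordinate $\lambda$ records the split between the two terms.

**Proposition 2 (What one ray measures).** Let $\theta,\tilde\theta\in\Theta$ and $Y=\max\{|y|,|\tilde y|\}$. Choose $\iota\in\{1,-1\}$ with $\iota y\tilde y\ge0$. Then, with $Y^0=1$,

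$$d_0\asymp|\Delta E|+|\Delta\mu_0|+|\Delta\mu_1|+Y|y-\iota\tilde y|+Y^3|\lambda-\iota\tilde\lambda|+Y^{4\chi}|\Delta\rho|.\tag{3}$$

Moreover:

- (i) if $y\tilde y\ge0$, then $d_0\gtrsim Y^3\|\Delta\theta\|$;
- (ii) if $y\tilde y<0$, then $\|\Delta\theta\|\gtrsim Y$ and $d_0\gtrsim\chi Y^5$.

*Proof.* Appendix A.3.

**Corollary 1 (Sharp Gauss-Newton rates).** Let $\theta\in\Theta$ have gap $\varepsilon=|\alpha-\beta|$, and let $J$ be its Jacobian on a collinear design.

- (i) The eigenvalues of $J^TJ/m$ have orders $1,\dots,1,(\delta+\varepsilon)^2,(\delta+\varepsilon^3)^2$.
- (ii) If $\delta+\varepsilon>0$ and $\mathbf j=\nabla_\theta L_\theta(t,s)$, the linearized predictive variance satisfies
$$\sigma^2\,\mathbf j^T(J^TJ)^{-1}\mathbf j\asymp\eta^2\Big(1+\frac{s^2}{(\delta+\varepsilon^3)^2}\Big).$$
- (iii) For Chinchilla, the linearized standard error of $A$ is of order $\eta/(\delta+\varepsilon^3)$, with constants that also depend on $N_0$.

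*Proof.* Appendix A.4.

At $\delta=0$ these are the three rates that Kricheli et al. found numerically: $\varepsilon^{-6}$ for the condition number, $\varepsilon^{-6}$ for the off-ray variance and $\varepsilon^{-3}$ for the confidence interval. Averaging (ii) over $\mathcal H$ gives both of their regimes at each $\theta$, with the order of the CO/NC error ratio made explicit. Here CO and NC denote their collinear and non-collinear designs.

### 3.3 Holdout prediction without linearization

Define

$$R^+(\eta)=(1\wedge\eta)+h\Big(1\wedge\frac{\eta}{\delta+\varepsilon^3}\Big),$$

$$R(\eta)=R^+(\eta)+h\Big(1\wedge\frac\eta\delta\Big)\exp\Big(-\frac{(\delta\varepsilon+\chi\varepsilon^5)^2}{\eta^2}\Big).$$

**Theorem 1 (Minimax holdout error).** Take any law of Table 1, any $\sigma>0$, any collinear design and any holdout. Let $\varepsilon\ge0$ be such that the parameter class in question is nonempty.

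**(i) Upper bound.** A least-squares estimator $\hat\theta$ over $\Theta$, which uses neither $\varepsilon$ nor $\sigma$, satisfies

$$\sup_{\theta\in\Theta_\varepsilon}\mathbb E_\theta\|L_{\hat\theta}-L_\theta\|_{\mathcal H}\le C\,R(C\eta).$$

If the mean training losses differ from $L_\theta$ by at most $\nu$ in root mean square, the bound holds with $\eta+\nu$ in place of $\eta$.

**(ii) Lower bound.** Every predictor $\hat L$ satisfies

$$\sup_{\theta\in\Theta_\varepsilon}\mathbb E_\theta\|\hat L-L_\theta\|_{\mathcal H}\ge c\,R(c\eta).$$

This remains true for any $m$ runs in the rectangle, even sequentially chosen ones, whose values of $s^2$ average at most $\delta^2$ almost surely.

**(iii) Known order of the exponents.** On $\Theta_\varepsilon^+$, statements (i) and (ii) hold with $R^+$ in place of $R$, when least squares is taken over $\Theta_0^+$.

*Proof.* Appendix A.5.

The two-dimensional benchmark also holds without linearization.

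**Proposition 3 (Crossed grids).** Cross at least five sizes with at least three token counts, and replicate the grid any number of times. Then least squares has $\sup_{\theta\in\Theta}\mathbb E_\theta\|L_{\hat\theta}-L_\theta\|_{\mathcal H}\lesssim1\wedge\eta$, with a constant that also depends on the grid.

*Proof.* Appendix A.6.

### 3.4 Application to the four laws

*Table 2. Minimax holdout RMSE for $\eta\le1$, up to constants (also in the exponent). All rows but the first take $h\asymp1$.*

| Situation | Error |
|---|---|
| Holdout on the central ray ($h=0$), any gap | $\eta$ |
| One ray, Chinchilla or Droppo-Elibol, any gap | $1$ |
| One ray, Kaplan | $(1\wedge\eta/\varepsilon^3)+e^{-\varepsilon^{10}/\eta^2}$ |
| One ray, any law, order of exponents known | $1\wedge\eta/\varepsilon^3$ |
| Fan with $\delta\varepsilon+\chi\varepsilon^5\le\eta$ | $1\wedge\eta/\delta$ |
| Fan with $\delta\varepsilon\ge C\eta\sqrt{\log(2+1/\delta)}$ | $\eta/(\delta+\varepsilon^3)$ |
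| Crossed grid | $\eta$ |

For Chinchilla and Droppo-Elibol, the worst-case advantage of a grid over one ray is thus of order $1/\eta$, and it needs no assumption that the gap is small. Kaplan's law fixes the inner data exponent at $1$, which breaks the exchange symmetry, but only at order $\varepsilon^5$. For a fan with $\varepsilon^3\lesssim\delta$ and $\eta\lesssim\delta$, the unspecified factor of Regime B is of order $1+h/\delta$.

## 4 Discussion and conclusions

**Collinearity harms only off-ray prediction.** On the central ray the full fit has error of order $\eta$, although its condition number may be as large as $\varepsilon^{-6}$. **A small Gauss-Newton variance is not a certificate.** On one ray it tends to zero with $\sigma$, while the worst-case Chinchilla error does not.

**What each claim rests on.** Propositions 1 and 2 and Corollary 1(i) are deterministic. Theorem 1 and Proposition 3 use Gaussian noise. We report no experiments.

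**A design recipe.** If the gap is unknown, set $\varepsilon=0$; the rate is then $(1\wedge\eta)+h(1\wedge\eta/\delta)$. Off the ray, the quantity to maximize is $m\delta^2$. When ratios are confined to an interval, two rays at its ends attain this rate. By Theorem 1(ii), no other design with $m$ runs in that interval does better by more than a constant factor. This supports the two-ratio recipe of Kricheli et al. in terms of holdout error.

**Limitations.** The constants are not explicit, and they depend on the box, the sizes and the extrapolation range. The upper bound is for global least-squares minimizers and requires $n\ge n_*$. For Droppo-Elibol, some condition like $\gamma_+<2\gamma_-$ is needed for Proposition 2, because $(1+2e^{-\gamma t}+e^{-2\gamma t})^\rho=(1+e^{-\gamma t})^{2\rho}$. We do not treat saturated repeated data or the coupled law of Videau et al. (2026).

## Appendix A: proofs and detailed derivations

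### A.1 Auxiliary lemmas

On $\Theta$ and the rectangle, $u$ and $L$ are smooth and bounded away from $0$ and $\infty$. Hence $|\Delta\log L|\asymp|\Delta L|\lesssim\|\Delta\theta\|$, and

$$|\Delta L(t,s)-\Delta L(t,0)|\lesssim|s|\,\|\Delta\theta\|.\tag{4}$$

For real $\omega_1,\dots,\omega_r$, let $W(\omega_1,\dots,\omega_r)$ be the solution space of $\prod_j(\partial_t+\omega_j)w=0$. A nonzero element has at most $r-1$ real zeros (Pólya and Szegő, 1976, Part V). An element is determined by its *jet* $(w(0),\dots,\partial_t^{r-1}w(0))$. It depends continuously on the jet and on $\omega$, locally uniformly with all derivatives, even where exponents collide.

We also use that a family of norms on $\mathbb R^k$, jointly continuous in the vector and in a parameter from a compact set, is uniformly equivalent to the Euclidean norm. We write $\|\cdot\|_\infty$ for the maximum over $|t|\le T$.

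**Lemma 1 (The sizes see the whole ray).** Fix $s$. Let $g(t)=\Delta L(t,s)$ for Chinchilla, and $g(t)=\Delta\log L(t,s)$ otherwise. Uniformly in $\theta,\tilde\theta,s$,

$$d_s\asymp\Big(\frac1n\sum_i\Delta L(t_i,s)^2\Big)^{1/2}\asymp\sum_{j<n_*}|\partial_t^jg(0)|.$$

*Proof.* We have $\partial_tg=P/Q$ with $Q>0$ and $P\in W(\omega)$, where $\omega$ has $n_*-1$ entries. For Chinchilla, $Q=1$ and $\omega=(\alpha,\beta,\tilde\alpha,\tilde\beta)$. Otherwise $Q=u\tilde u$ and $P=\rho\tilde u\,\partial_tu-\tilde\rho u\,\partial_t\tilde u$. For Kaplan, $\omega$ lists the four sums from $\{\alpha,1\}+\{\tilde\alpha,1\}$. For Droppo-Elibol it lists the eight sums from $\{0,\alpha,\beta\}+\{0,\tilde\alpha,\tilde\beta\}$ other than $0+0$.

Consider all functions $f=f_0+\int_0^tP_1/Q$ with $f_0\in\mathbb R$ and $P_1\in W(\omega)$. Parametrize them by $f_0$ and the jet of $P_1$, a vector in $\mathbb R^{n_*}$. By Rolle's theorem a nonzero $f$ has at most $n_*-1$ zeros. So $\|f\|_\infty$, the root mean square of the $f(t_i)$, and $\sum_{j<n_*}|\partial_t^jf(0)|$ are norms on $\mathbb R^{n_*}$. They are jointly continuous with $(\theta,\tilde\theta,s)$, hence uniformly equivalent. Take $f=g$. ∎

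**Lemma 2 (Moments).** Let $M_j(s)=a\alpha^j+be^{-\beta s}\beta^j$. For Chinchilla and Droppo-Elibol, uniformly in $s$,

$$d_s\asymp|\Delta\rho|+|\Delta E|+\sum_{j=0}^3|\Delta M_j(s)|.$$

*Proof.* Let $w=\Delta u(\cdot,s)$. Then $w-\Delta E$ lies in $W(\alpha,\beta,\tilde\alpha,\tilde\beta)$ and has jet $((-1)^j\Delta M_j(s))_{j\le3}$. That space contains no nonzero constant. Equivalence of norms gives $\|w\|_\infty\asymp|\Delta E|+\sum_{j\le3}|\Delta M_j(s)|$, which settles Chinchilla.

For Droppo-Elibol we need $\|g\|_\infty\asymp|\Delta\rho|+\|w\|_\infty$. Write

$$g=\Delta\rho\,\log u+\tilde\rho\,w/\Lambda,$$

where $\Lambda$ is the logarithmic mean of $u$ and $\tilde u$. This gives $\lesssim$.

Suppose $\gtrsim$ fails along a sequence. Pass to a subsequence on which $(\theta,\tilde\theta,s)$ converges and $(\Delta\rho,w)/(|\Delta\rho|+\|w\|_\infty)$ converges to some $(c_*,w_*)\ne0$. Then $w_*\in W(0,\alpha,\beta,\tilde\alpha,\tilde\beta)$ at the limit parameters. Since $\|g\|_\infty\to0$, the limits satisfy $u^\rho=\tilde u^{\tilde\rho}$ on $[-T,T]$, and so on $\mathbb R$ by analyticity.

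Let $\mathcal E$ be the span of the functions $t^ke^{-\omega t}$ with $\omega\in\{0\}\cup[\gamma_-,\gamma_+]$. Because $\gamma_+<2\gamma_-$, an element of $\mathcal E$ that is $O(e^{-2\gamma_-t})$ as $t\to\infty$ is zero. Write $u=E(1+v)$ and $\tilde u=\tilde E(1+\tilde v)$, where $v,\tilde v\in\mathcal E$ are positive and $O(e^{-\gamma_-t})$.

Letting $t\to\infty$ gives $E^\rho=\tilde E^{\tilde\rho}$, so $1+\tilde v=(1+v)^r$ with $r=\rho/\tilde\rho$. Then $(1+v)^r-1-rv$ lies in $\mathcal E$ and is $O(v^2)$, so it vanishes. This forces $r=1$, and hence $u=\tilde u=\Lambda$ in the limit.

The normalized $g$ tends to $0$, so $c_*u\log u+\rho w_*=0$. Therefore $c_*[(1+v)\log(1+v)-v]$ lies in $\mathcal E$. It is $O(v^2)$, so it vanishes. Thus $c_*=0$ and then $w_*=0$, a contradiction. ∎

**Lemma 3 (Uniform injectivity).** Let $\Phi_\kappa:\Theta\to\mathbb R^r$ and its derivative in $\theta$ be jointly continuous, with $\kappa$ in a compact set. If every $\Phi_\kappa$ is injective with injective derivative, then $\|\Delta\Phi_\kappa\|\gtrsim\|\Delta\theta\|$ uniformly in $\kappa$.

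*Proof.* Otherwise $\|\Delta\Phi_\kappa\|/\|\Delta\theta\|\to0$ along a sequence on which $\kappa$, $\theta$, $\tilde\theta$ and $\Delta\theta/\|\Delta\theta\|$ converge. Distinct limits of $\theta$ and $\tilde\theta$ contradict injectivity. If the limits agree, integrating the derivative along the segment shows that the limiting direction is in its kernel. ∎

### A.2 Proof of Proposition 1

The main step is the two-ray inequality

$$|s-s'|\,\|\Delta\theta\|\lesssim d_s+d_{s'}.\tag{5}$$

Let $s\ne s'$ and $V=(d_s+d_{s'})/|s-s'|$, so that $d_s\lesssim V$. Write $f[s,s']=\int_0^1\partial_sf(s+r(s'-s))\,dr$ for the divided difference, which is also defined at $s=s'$.

**Step 1: Chinchilla and Droppo-Elibol.** We have $M_j[s,s']=-b\,\varphi(\beta)\beta^j$, where

$$\varphi(\beta)=\beta\int_0^1e^{-\beta(s+r(s'-s))}\,dr.$$

This function is of order $1$ and uniformly Lipschitz. Lemma 2 on both rays gives $|\Delta(b\varphi)|+|\Delta(b\varphi\beta)|\lesssim V$. Taking the quotient gives $|\Delta\beta|\lesssim V$, and then $|\Delta b|\lesssim V$. The bounds on $\Delta M_0(s)$ and $\Delta M_1(s)$ now give $|\Delta a|+|\Delta\alpha|\lesssim V$. Lemma 2 bounds $\Delta E$ and $\Delta\rho$ directly.

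**Step 2: Kaplan.** A variable equal to $\alpha$ with probability $p$ and to $\beta$ otherwise has second to fourth cumulants $pqx^2$, $pq(q-p)x^3$ and $pq(1-6pq)x^4$. Hence, for every law,

$$\rho\log(ae^{-\alpha t}+be^{-\beta t})=\sum_{j\le4}\mu_j\frac{(-t)^j}{j!}+O(t^5),$$

where

$$\mu_2=y^2,\qquad\mu_3=\lambda y^3,\qquad\mu_4=(\lambda^2-2/\rho)y^4.\tag{6}$$

For Kaplan, let $\mu_j(s),p(s),q(s)$ be these quantities with $be^{-s}$ in place of $b$. Define

$$\Phi_{s,s'}(\theta)=\big(\mu_0(s),\dots,\mu_4(s),\ \mu_0[s,s'],\ \mu_1[s,s']\big).$$

Lemma 1 gives $\|\Delta\Phi_{s,s'}\|\lesssim V$. It remains to verify the hypotheses of Lemma 3 for all $(s,s')$, including $s=s'$.

Suppose $x\ne0$, which is equivalent to $\mu_2(s)\ne0$. Evaluated at $s$, the formulas

$$\rho=\frac{2\mu_2^3}{\mu_3^2-\mu_2\mu_4},\qquad px=\frac{\mu_1}{\rho}-1,\qquad qx=\frac{\mu_2}{\rho\,px},\qquad a+be^{-s}=e^{\mu_0/\rho}$$

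recover $\theta$ smoothly. So $\theta$ is the only preimage of its image, and the derivative is injective.

Suppose $x=0$. Any parameter with the same image also has $x=0$, and then $\mu_1(s)=\rho$. The entries $\mu_0(s)$ and $\mu_0[s,s']$ give $a+be^{-s}$ together with either $a+be^{-s'}$ or, if $s'=s$, $q(s)$. This determines $a$ and $b$.

Now let $\dot\theta$ be in the kernel of the derivative at $x=0$. We have $\mu_1[s,s']=\rho x\,p[s,s']$ with $p[s,s']>0$, so $\dot x=0$. Then $\mu_1(s)$ gives $\dot\rho=0$. The two $\mu_0$ entries give

$$p(s)\frac{\dot a}{a}+q(s)\frac{\dot b}{b}=0,\qquad p[s,s']\Big(\frac{\dot a}{a}-\frac{\dot b}{b}\Big)=0,$$

so $\dot a=\dot b=0$. This proves (5).

**Step 3: Averaging over rays.** The bound $d\lesssim d_0+\delta\|\Delta\theta\|$ follows from (4). By Lemma 1, $d^2\asymp K^{-1}\sum_\ell d_{s_\ell}^2$. Square (5) and average over all pairs of rays. Since $K^{-2}\sum_{\ell,\ell'}(s_\ell-s_{\ell'})^2=2\delta^2$, we get $\delta\|\Delta\theta\|\lesssim d$. Finally, (4) gives $d_0\le d_{s_\ell}+C|s_\ell|\,\|\Delta\theta\|$, and the root mean square over $\ell$ gives $d_0\lesssim d$. ∎

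### A.3 Proof of Proposition 2

**Step 1: Coordinates.** The map $p\mapsto(1-2p)/\sqrt{p(1-p)}$ is a diffeomorphism from $(0,1)$ onto $\mathbb R$. So $(E,\rho,\mu_0,\mu_1,y,\lambda)$ is a smooth system of coordinates for the six parameters of (1). On the compact set $\Theta$,

$$\|\Delta\theta\|\asymp|\Delta E|+|\Delta\rho|+|\Delta\mu_0|+|\Delta\mu_1|+|\Delta y|+|\Delta\lambda|.\tag{7}$$

**Step 2: Reduction to cumulants.** For Kaplan, Lemma 1 gives $d_0\asymp\sum_{j\le4}|\Delta\mu_j|$. For the other laws, the moment-cumulant map $(\rho,M_0,\dots,M_3)\mapsto(\rho,\mu_0,\dots,\mu_3)$ is a diffeomorphism on $\{\rho>0,\,M_0>0\}$. So Lemma 2 at $s=0$ gives $d_0\asymp|\Delta E|+|\Delta\rho|+\sum_{j\le3}|\Delta\mu_j|$.

**Step 3: A triangular system.** The expressions (6) are unchanged when $(\tilde y,\tilde\lambda)$ is negated. In estimating them we may therefore assume $\iota=1$ and, by symmetry, $|y|=Y$. Then $|\Delta\mu_2|\asymp Y|\Delta y|$, and $|\Delta(y^3)|+|\Delta(y^4)|\lesssim Y|\Delta y|$. Also

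$$\Delta\mu_3=y^3\Delta\lambda+\tilde\lambda\,\Delta(y^3),$$

$$\Delta\mu_4=-2y^4\Delta(1/\rho)+y^4\Delta(\lambda^2)+(\tilde\lambda^2-2/\tilde\rho)\Delta(y^4).$$

Hence $|\Delta\mu_2|+|\Delta\mu_3|\asymp Y|\Delta y|+Y^3|\Delta\lambda|$. Adding $|\Delta\mu_4|$ on the left adds $Y^4|\Delta\rho|$ on the right. With Step 2 this proves (3).

**Step 4: Items (i) and (ii).** When $\chi=0$, item (i) follows from (3) and (7). For Kaplan, $\beta=1$ gives

$$\mu_1=\rho+y\,\zeta(\rho,\lambda),\qquad\zeta=\sqrt{\rho p/q}\asymp1,\tag{8}$$

with $\zeta$ smooth. Thus $|\Delta\rho|\lesssim|\Delta\mu_1|+|\Delta y|+Y|\Delta\rho|+Y|\Delta\lambda|$. Multiplying by $Y^3$ and using (3) gives $Y^3|\Delta\rho|\lesssim d_0$, and (i) follows from (7).

If $y\tilde y<0$, then $\|\Delta\theta\|\gtrsim|\Delta y|\ge Y$. For Kaplan, (8) also gives $Y\lesssim|\Delta\mu_1|+|\Delta\rho|$. Multiplying by $Y^4$ and using (3) gives $Y^5\lesssim d_0$. ∎

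### A.4 Proof of Corollary 1

**Step 1: A chart for small gaps.** Let $z$ be $(E,\mu_0,\mu_1)$ for Chinchilla, $(E,\rho,\mu_0,\mu_1)$ for Droppo-Elibol, and $(\mu_0,\mu_1)$ for Kaplan. For a small constant $y_0$, the variables $(z,y,\lambda)$ are local coordinates on the strip $\{\theta\in\Theta:|y|\le y_0\}$. The Jacobian of this change and its inverse are uniformly bounded. For Kaplan this follows from (8), which gives $\partial\mu_1/\partial\rho=1+O(y)$ and $\rho=\mu_1+O(y)$.

Define the smooth function $G_\theta$ by

$$L_\theta(t,s)=L_\theta(t,0)+s\,G_\theta(t,s).$$

At $y=0$ we have $u=E+(a+b)e^{-\beta t}(p+qe^{-\beta s})$, and $z$ determines $E$, $\rho$, $a+b$ and $\beta$. Therefore, at $y=0$,

$$\partial_\lambda G=\rho u^{\rho-1}(a+b)e^{-\beta t}\,\frac{e^{-\beta s}-1}{s}\,\frac{\partial q}{\partial\lambda}<0,$$

where the quotient is $-\beta$ at $s=0$. By compactness we may decrease $y_0$ so that

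$$\partial_\lambda G\le-c\quad\text{on the strip, at every point of the rectangle.}\tag{9}$$

**Step 2: Eigenvalues.** It suffices to treat interior $\theta$, by continuity. Let $\tilde\theta\to\theta$ along a direction $\dot\theta$ in (2) and (3). On the strip this gives

$$\frac{\|J\dot\theta\|^2}{m}\asymp\|\dot z\|^2+(\delta+\varepsilon)^2\dot y^2+(\delta+\varepsilon^3)^2\dot\lambda^2.\tag{10}$$

For Kaplan the extra term $\varepsilon^4|\dot\rho|$ is absorbed, since $|\dot\rho|\lesssim\|\dot z\|+|\dot y|+|\dot\lambda|$. Off the strip $\varepsilon\asymp1$, and Proposition 2(i) gives $\|J\dot\theta\|^2/m\asymp\|\dot\theta\|^2$. The Courant-Fischer theorem yields (i).

**Step 3: Variances.** The linearized standard error of a smooth function $f(\theta)$ is

$$\eta\,\sup_{\dot\theta\ne0}\frac{|\dot f|}{\|J\dot\theta\|/\sqrt m}.$$

Take $f=L_\theta(t,s)$. By (2) and (4), $|\dot f|\lesssim\|J\dot\theta\|/\sqrt m+|s|\,\|\dot\theta\|$. With (i), this gives the upper bound in (ii).

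Moving $a$ alone shows that the standard error is $\gtrsim\eta$, which suffices off the strip. On the strip, move $\lambda$ alone at unit speed. Then (3) and (9) give $|\dot f|\ge c|s|-C\varepsilon^3$, while (10) gives $\|J\dot\theta\|/\sqrt m\lesssim\delta+\varepsilon^3$. The standard error is therefore at least $c\eta|s|/(\delta+\varepsilon^3)-C\eta$. Combining the two lower bounds proves (ii).

For (iii), take $f=A=aN_0^\alpha$. The upper bound follows from (i). At $y=0$ we have $\partial_\lambda\alpha=0$ and $\partial_\lambda a\ne0$, so $|\partial_\lambda A|\asymp1$ for small gaps, and (10) gives the lower bound. For the remaining gaps, move $a$ alone. ∎

### A.5 Proof of Theorem 1

We use three standard facts.

- *Sudakov-Fernique.* If two centred Gaussian processes satisfy $\mathbb E(Z_i-Z_j)^2\le\mathbb E(Z'_i-Z'_j)^2$ for all $i,j$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- *Borell-TIS.* If all variances of a bounded centred Gaussian process are at most $r^2$, then $\mathbb P(\sup Z\ge\mathbb E\sup Z+v)\le e^{-v^2/(2r^2)}$ for $v>0$.
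- *Bretagnolle-Huber.* $\int\min(dP,d\tilde P)\ge\frac12e^{-\mathrm{KL}(P,\tilde P)}$.

The first two are in Adler and Taylor (2007, Chapter 2), and the third is in Tsybakov (2009, Lemma 2.6). The next lemma is the usual peeling argument (van de Geer, 2000).

**Lemma 4 (Training error).** Suppose $d\asymp\|\Delta\Psi\|$ for a map $\Psi$ from $\Theta$ to a Euclidean space of fixed dimension. Let $\hat\theta$ be least squares over a closed subset of $\Theta$ containing $\theta$, and let the training bias be at most $\nu$ in root mean square. Then $\hat d=d(\hat\theta,\theta)$ satisfies

$$\mathbb P(\hat d\ge r)\le C\exp\Big(-\frac{r^2}{C(\eta+\nu)^2}\Big)\qquad\text{for all }r\ge0.$$

*Proof.* Let $\xi\in\mathbb R^m$ be the standardized noise. Put $Z(\theta')=m^{-1/2}\langle\xi,L_{\theta'}-L_\theta\rangle$, the inner product being over the training runs. Comparing the objective at $\hat\theta$ and at $\theta$ gives $\hat d^2\le2\eta Z(\hat\theta)+2\nu\hat d$.

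The increments of $Z$ have standard deviation $d$. Compare $Z$ with $C\langle\xi',\Psi(\theta')-\Psi(\theta)\rangle$, where $\xi'$ is standard Gaussian. Sudakov-Fernique gives $\mathbb E\sup_{d(\theta',\theta)\le r}Z(\theta')\le C_0r$, for some $C_0\ge1$.

Let $r\ge\max\{8\nu,32C_0\eta\}$. If $r/2\le\hat d\le r$, then $\hat d^2\le4\eta Z(\hat\theta)$, so the supremum is at least $r^2/(16\eta)\ge C_0r+r^2/(32\eta)$. By Borell-TIS this has probability at most $\exp(-r^2/(2048\eta^2))$. Summing over dyadic shells proves the claim for $r\ge C(\eta+\nu)$. Enlarging $C$ covers smaller $r$. ∎

**Step 1: Upper bound.** By Proposition 1 and Lemma 1, Lemma 4 applies with

$$\Psi(\theta)=\big(L_\theta(t_1,0),\dots,L_\theta(t_n,0),\ \delta\theta\big).$$

We take $\nu=0$; otherwise replace $\eta$ by $\eta+\nu$ in this step. Let $\theta\in\Theta_\varepsilon$, so that $|y|\gtrsim\varepsilon$. By (2) and (4),

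$$\|L_{\hat\theta}-L_\theta\|_{\mathcal H}\lesssim(1\wedge\hat d)+h\|\hat\theta-\theta\|.$$

If $y\hat y\ge0$, then (2) and Proposition 2(i) give $\|\hat\theta-\theta\|\lesssim1\wedge\hat d/(\delta+\varepsilon^3)$. Since $\mathbb E\hat d\lesssim\eta$, this case and the term $1\wedge\hat d$ contribute at most $CR^+(\eta)$.

If $y\hat y<0$, then (2) and Proposition 2(ii) give $\hat d\ge c(\delta\varepsilon+\chi\varepsilon^5)$ and $\|\hat\theta-\theta\|\lesssim1\wedge\hat d/\delta$. By Cauchy-Schwarz and Lemma 4,

$$\mathbb E\big[\|\hat\theta-\theta\|\,\mathbf 1\{y\hat y<0\}\big]\lesssim\Big(1\wedge\frac\eta\delta\Big)\exp\Big(-\frac{(\delta\varepsilon+\chi\varepsilon^5)^2}{C\eta^2}\Big).$$

This proves (i). When $\theta,\hat\theta\in\Theta_0^+$ the second case cannot occur, which gives the upper bound in (iii).

**Step 2: Two-point bounds.** Fix a predictor and a design as in (ii), and let $\mathfrak M$ be its worst-case risk over the class. For $\theta,\tilde\theta$ in the class, the chain rule and (4) give

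$$\mathrm{KL}(P_\theta,P_{\tilde\theta})=\frac{1}{2\sigma^2}\,\mathbb E_\theta\sum_{\text{runs}}(\Delta L)^2\le\frac{C(d_0+\delta\|\Delta\theta\|)^2}{\eta^2}.$$

By the triangle inequality, the two risks sum to at least $\|\Delta L\|_{\mathcal H}\int\min(dP_\theta,dP_{\tilde\theta})$. Hence

$$\mathfrak M\ge\tfrac14\|\Delta L\|_{\mathcal H}\exp\Big(-\frac{C(d_0+\delta\|\Delta\theta\|)^2}{\eta^2}\Big).\tag{11}$$

First change only $a$, by $c(1\wedge\eta)$. This preserves the class, and $\partial_aL\asymp1$, so

$$\mathfrak M\gtrsim1\wedge\eta.\tag{12}$$

Next suppose $|\Delta G|\ge c\tau$ throughout the rectangle. Then $\|\Delta L\|_{\mathcal H}\ge ch\tau-d_0$. Since $d_0e^{-Cd_0^2/\eta^2}\lesssim1\wedge\eta$, (11) and (12) give

$$\mathfrak M\gtrsim h\tau\exp\Big(-\frac{C(d_0+\delta\|\Delta\theta\|)^2}{\eta^2}\Big).\tag{13}$$

Choose an interior point of $\Theta$ with $a=b$ and $\alpha=\beta$. In the chart of Appendix A.4 it is $(z^\circ,0,0)$. Choose $\tau_0>0$ so that the square $\{(z^\circ,y,\lambda):|y|,|\lambda|\le\tau_0\}$ lies in the chart and in the strip. Choose $C_1$ so that $|y|\ge C_1\varepsilon$ implies $|x|\ge\varepsilon$. In Steps 3 and 4 we assume $\varepsilon\le\varepsilon_0$, where the constant $\varepsilon_0>0$ is small enough that the points used lie in the square.

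**Step 3: The local term.** Take

$$\theta=(z^\circ,C_1\varepsilon,0),\qquad\tilde\theta=(z^\circ,C_1\varepsilon,\tau),\qquad\tau=\tau_0\Big(1\wedge\frac{\eta}{\delta+\varepsilon^3}\Big).$$

Both points lie in $\Theta_\varepsilon^+$. We have $\|\Delta\theta\|\lesssim\tau$, and (3) gives $d_0\lesssim\varepsilon^3\tau$. So $d_0+\delta\|\Delta\theta\|\lesssim\eta$. By (9), $|\Delta G|\ge c\tau$, and (13) gives $\mathfrak M\gtrsim h\tau$.

**Step 4: The exchange term.** Take

$$\theta=(z^\circ,C_1\varepsilon,\tau),\qquad\tilde\theta=(z^\circ,-C_1\varepsilon,-\tau),\qquad\tau=\max\Big\{C_2\varepsilon,\ \tau_0\Big(1\wedge\frac\eta\delta\Big)\Big\}.$$

Both points lie in $\Theta_\varepsilon$. Moving first in $\lambda$ and then in $y$, we get from (9) that $|\Delta G|\ge2c\tau-C\varepsilon$. This is at least $c\tau$ for a large constant $C_2$.

Apply (3) with $\iota=-1$. Every term vanishes except, for Kaplan, $Y^4|\Delta\rho|$. There $\rho=\mu_1+O(y)$ gives $|\Delta\rho|\lesssim\varepsilon$. So $d_0\lesssim\chi\varepsilon^5$ for every law. Also $\delta\|\Delta\theta\|\lesssim\delta(\varepsilon+\tau)\lesssim\delta\varepsilon+\eta$. Now (13) gives

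$$\mathfrak M\gtrsim h\Big(1\wedge\frac\eta\delta\Big)\exp\Big(-\frac{C(\delta\varepsilon+\chi\varepsilon^5)^2}{\eta^2}\Big).\tag{14}$$

**Step 5: Gaps $\varepsilon>\varepsilon_0$.** Here $R^+(\eta)\lesssim1\wedge\eta$, so (12) covers it. For Kaplan, $e^{-\varepsilon_0^{10}/\eta^2}\lesssim1\wedge\eta$, so (12) covers the exchange term too.

For the other laws take $\alpha=\gamma_+$, $\beta=\gamma_-$, $b=a_-$ and $a\in\{a_-,a_+\}$. Obtain $\tilde\theta$ by exchanging $(a,\alpha)$ with $(b,\beta)$. Both points lie in $\Theta_\varepsilon$, we have $d_0=0$, and

$$\Delta u=be^{-\beta t}(e^{-\beta s}-1)-ae^{-\alpha t}(e^{-\alpha s}-1).$$

The two choices of $a$ give values of $\Delta u$ that differ by at least $c|s|$ at every point. For one of them, therefore, $\|\Delta L\|_{\mathcal H}\asymp\|\Delta u\|_{\mathcal H}\gtrsim h$. By (11), $\mathfrak M\gtrsim he^{-C\delta^2/\eta^2}$, which implies (14) because $\varepsilon>\varepsilon_0$.

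Averaging the three lower bounds proves (ii). The bounds for $R^+$ used only pairs inside $\Theta_\varepsilon^+$ when that is the class, which completes (iii). ∎

### A.6 Proof of Proposition 3

At the $j$-th token count, $t+s$ equals a constant $r_j$. There the law is $u^\rho$, with $u=E_j+ae^{-\alpha t}$ and $E_j=E+be^{-\beta r_j}>0$. Put $v=(a/E_j)e^{-\alpha t}$.

**Step 1: Five sizes determine $(E_j,a,\alpha,\rho)$.** The numerator of $\partial_t\Delta\log L$ lies in $W(\alpha,\tilde\alpha,\alpha+\tilde\alpha)$. By Rolle's theorem, agreement at five sizes implies agreement for all $t$. Letting $t\to\infty$ gives $1+\tilde v=(1+v)^r$ with $r=\rho/\tilde\rho$. Then $\tilde v/v\to r$, so $\alpha=\tilde\alpha$ and $\tilde v=rv$. This forces $r=1$, and all four parameters agree.

**Step 2: The derivative is injective.** A directional derivative of $\log L$ is $\dot\rho\log u+w/u$, with $w=\rho\dot u\in W(0,\alpha,\alpha)$. Its $t$-derivative times $u^2$ lies in $W(\alpha,\alpha,2\alpha,2\alpha)$. So if it vanishes at five sizes, it vanishes identically.

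In that case $\dot\rho\,[(1+v)\log(1+v)-v]$ lies in $W(0,\alpha,\alpha)$ and is $O(e^{-2\alpha t})$, so it is zero. Thus $\dot\rho=0$ and $w=0$, which gives $\dot E_j=\dot a=\dot\alpha=0$.

**Step 3: Three token counts determine $(E,b,\beta)$.** As functions of $r$, differences of $E+be^{-\beta r}$ lie in $W(0,\beta,\tilde\beta)$, and its directional derivatives lie in $W(0,\beta,\beta)$. Neither can have three zeros without vanishing. So $(E,b,\beta)\mapsto(E_j)_j$ is injective with injective derivative.

Lemma 3 now gives $d\asymp\|\Delta\theta\|$, and replication does not change $d$. Lemma 4 with $\Psi(\theta)=\theta$ gives $\mathbb E\|\hat\theta-\theta\|\lesssim1\wedge\eta$. Since $\|\Delta L\|_{\mathcal H}\lesssim\|\Delta\theta\|$, the claim follows. ∎
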